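# Sharp Sampling Thresholds for Subject-Level Embeddings in Functional Post-Clustering Selective Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

One way to compare clusters of irregularly observed curves is to reduce each curve to a vector of scores and apply a selective test calibrated for Gaussian vectors. Zhu, Gai and Zhang justified this approach in the limit of infinitely many visits per subject and left the finite case open. We determine how many visits it needs.

We consider $n$ Gaussian curves with Lipschitz mean and covariance, each observed with noise at $r$ independent uniform times. The embedding processes one subject at a time and must recover a fixed number of basis coefficients up to a small constant error. For validity under every clustering rule, the critical $r$ is of order $n^{1/2}$ for the ridge embedding, $n^{1/6}$ for the best linear embedding, and $\log n$ for the best embedding of any kind. Below these thresholds, some null model and clustering rule drive the selective $p$-value to zero. Above them, explicit embeddings preserve the level of every test that is valid for Gaussian vectors, asymptotically and on average over the selected partition.

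## 1 Introduction

Patients in electronic health records (EHR) are measured at different times, so their trajectories must be given a common form before they are clustered and compared. The PSIMF procedure of Zhu, Gai and Zhang (2024) fits a few basis functions to each record by ridge regression. It then whitens the coefficients with one common matrix, clusters them, and computes a truncated-$\chi$ selective $p$-value.

The type-I error guarantee for PSIMF allows any clustering algorithm, but it treats the coefficients as exactly Gaussian. With finitely many random visits, they are a Gaussian mixture, because their conditional mean and covariance depend on the visit times. The authors show that the mixture becomes Gaussian as the number of visits grows, and they list finite-sample guarantees as an open problem.

In this paper, we find how far their type-I error guarantee can be extended, both for their embedding and for any accurate subject-level replacement. We begin with an example.

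### 1.1 Example: Patients with Random Slopes

Suppose every patient has trajectory $2\xi t$ on $[0,1]$, with an independent $\xi\sim\mathcal N(0,1)$, so that there are no subtypes. Each patient is measured with standard Gaussian noise at $r$ uniform times and is summarized by the standardized average measurement. Let $r\to\infty$ with $n$.

If $r=o(\log n)$ and the patients are clustered by single linkage, the nominal 5% selective test rejects with limiting probability $0.05^{1/4}\approx47\%$. If $r=o(\sqrt n)$ and a high-risk cluster is formed by thresholding a noisy copy of the score, it rejects with probability tending to one. Section 5 gives the precise statements.

### 1.2 Main Contributions

For Lipschitz Gaussian models, uniform visit times, a fixed basis and accurate subject-level embeddings, we prove matching upper and lower bounds of the following orders.

| Embedding | Worst-case Hellinger distance from Gaussian | Critical number of visits |
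|---|---|---|
| Ridge | $r^{-1}$ | $n^{1/2}$ |
| Best linear | $r^{-3}$ | $n^{1/6}$ |
| Best of any kind | $e^{-\Theta(r)}$ | $\log n$ |

1. **Lower bounds over all embeddings.** The second row covers every choice of time-dependent weights. The third covers every nonlinear or randomized map. It rests on a rigidity lemma for Markov kernels that nearly preserve Gaussian laws.
2. **Failure of the test itself.** Below each threshold, a deterministic clustering rule makes the type-I error tend to one. This holds even when the true covariance is used for whitening.
3. **Embeddings that attain the bounds.** Carrying the last observation forward is rate-optimal among linear embeddings. A rejection sampler attains the logarithmic threshold.

### 1.3 Related Work

**Selective Inference.** Building on Fithian, Sun and Taylor (2014), Gao, Bien and Witten (2024) introduced the truncated-$\chi$ test after clustering. It has been extended to $k$-means (Chen and Witten, 2023), unknown variance (Yun and Barber, 2023), dependence (González-Delgado et al., 2023) and unknown covariance (Chen and Gao, 2026). All of these assume Gaussian data. Tian and Taylor (2017) and Tibshirani et al. (2018) study non-Gaussian errors in regression, and the latter give a high-dimensional counterexample. We know of no earlier sampling threshold for selective inference with functional data.

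**Sparse and Dense Functional Data.** Known phase transitions concern the estimation of means, covariances and principal components (Cai and Yuan, 2011; Zhang and Wang, 2016; Yan and Yao, 2026). Ours concern the joint law of all $n$ score vectors. The example above shows that the familiar dense regime $r\gg n^{1/4}$ is not enough for ridge scores, even when the curves are straight lines.

**Quadrature and Statistical Reductions.** Weighting random nodes by their spacings goes back to Yakowitz, Krimmel and Szidarovszky (1978). Our linear lower bound adapts the random bumps of Bakhvalov (1959). Here a deterministic bias is harmless, so we must bound a variance rather than an error.

Our sampler is a Bernoulli factory (Keane and O'Brien, 1994), using the Poisson device of the exponential Bernoulli race (Dughmi et al., 2021). Lou, Bresler and Pananjady (2024) found a similar gap between added noise and rejection sampling for certain location families. Exact characterizations of normality-preserving bijections are classical (Nabeya and Kariya, 1986), whereas we need a quantitative statement for kernels.

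### 1.4 Notation and Preliminaries

We write $\varphi_v$ for the $\mathcal N(0,v)$ density and $\Phi$ for the standard normal distribution function. The norm $\|\cdot\|$ is Euclidean or Frobenius, and $\|X\|_p=(\mathbb E\|X\|^p)^{1/p}$.

The Hellinger distance is defined by $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. It satisfies $H^2/2\le \mathrm{TV}\le H$, $H^2\le\chi^2$ and $H^2(P^n,Q^n)\le nH^2(P,Q)$.

Let $d_{BL}(P,Q)=\sup_g|Pg-Qg|$, over 1-Lipschitz $g$ with $|g|\le1$. For a real variable $T$, let $\rho(T)$ be the infimum of the $d_{BL}$ distances from its law to the Gaussian laws.

### 1.5 Paper Organization

Section 2 formulates the problem and Section 3 describes three embeddings. Section 4 states the main theorems, Section 5 treats the random-slope example, and Section 6 discusses the scope of the results. Proofs are in the appendices.

## 2 Problem Formulation

### 2.1 Model Setup

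We use the model of Zhu, Gai and Zhang. One subject's record consists of times $t_{jk}$ and values
$$W_{jk}=Z_j(t_{jk})+\epsilon_{jk},\qquad j\in[m],\ k\in[r].$$
Here $Z$ is an $\mathbb R^m$-valued Gaussian process with mean $\mu$ and covariance function $R$, $t_{jk}\sim\mathcal U[0,1]$, and $\epsilon_{jk}\sim\mathcal N(0,\sigma_j^2)$. All of these are independent. Under the null hypothesis, the $n$ records are i.i.d. with parameter $\theta=(\mu,R,\sigma)$.

Fix linearly independent Lipschitz functions $\phi=(\phi_1,\dots,\phi_q)^\top$. Put $K=\int_0^1\phi\phi^\top$, $\tilde\phi=K^{-1}\phi$ and $d=mq$. The basis coefficients of a curve $z$ are
$$\beta(z)=\Big(\int_0^1\tilde\phi(t)z_j(t)\,dt\Big)_{j\in[m]}\in\mathbb R^d .$$

**Assumption 1.** The parameter lies in the class $\Theta_L$ in which the entries of $\mu$ and $R$ are bounded by $L$ and $L$-Lipschitz, $\sigma_j\le L$, and $\Lambda:=\mathrm{Cov}\,\beta(Z)\succeq I_d/L$.

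**Definition 1 (Embedding).** An *embedding* is a measurable map from one record and independent auxiliary randomness to a vector $X\in\mathbb R^d$. It may depend on $n$, $r$, $L$ and $\phi$, but not on $\theta$.

- It is *$\eta$-accurate* if $\|X-\beta(Z)\|_4\le\eta$ for all $\theta\in\Theta_L$.
- It is *linear* if $X=AW+\zeta$, where $A$ depends only on the times and a random seed. Given these, $\zeta$ is centered Gaussian (possibly zero) and independent of $W$.

Some accuracy requirement is needed, since pure noise is exactly Gaussian. Throughout, $L$ is a fixed, sufficiently large constant given $(m,\phi)$, and $\eta>0$ is fixed and sufficiently small given $(m,\phi,L)$. The constants $c,C,r_0$ may depend on these quantities and on the ridge penalty. An $\eta$-accurate embedding then satisfies
$$\mathbb E\|X\|^4\le C,\qquad \Gamma:=\mathrm{Cov}(X)\succeq cI_d.\tag{1}$$
We measure its distance from Gaussianity by
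$$\mathcal D=\sup_{\theta\in\Theta_L}H\big(\mathrm{Law}(X),\mathcal N(\mathbb EX,\Gamma)\big).$$
We always write $T$ for the first coordinate of $X$. Note that $\rho(T)\le2\mathcal D$.

### 2.2 Formulation of the Post-clustering Test

Let $Y$ have rows $Y_i=\hat\Gamma^{-1/2}X_i$. The matrix $\hat\Gamma$ is either $\Gamma$ (*population whitening*) or the sample covariance (*sample whitening*). A clustering rule returns $\mathcal C=(\mathcal C_1,\mathcal C_2)$ with probability $\Pi(\mathcal C\mid Y)$.

Let $\nu$ be the unit vector proportional to $\mathbf 1_{\mathcal C_1}/|\mathcal C_1|-\mathbf 1_{\mathcal C_2}/|\mathcal C_2|$. Put $b=\|Y^\top\nu\|$, $u=Y^\top\nu/b$ and $Y(x)=Y+(x-b)\nu u^\top$. The selective $p$-value is
$$p=\frac{\int_b^\infty k(x)\,dx}{\int_0^\infty k(x)\,dx},\qquad k(x)=x^{d-1}e^{-x^2/2}\,\Pi(\mathcal C\mid Y(x)),\tag{2}$$
with $p=1$ whenever this is undefined. For a deterministic rule, (2) is the $p$-value in Lemma 3 of Zhu, Gai and Zhang.

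Suppose the $X_i$ are i.i.d. Gaussian and population whitening is used. For a fixed partition, $b\sim\chi_d$ independently of $u$ and $(I-\nu\nu^\top)Y$. By Bayes' formula, $p$ is then exactly uniform given any selected pair of nonempty clusters.

**Definition 2 (Excess selective error).** For a test of nominal level $\alpha\in(0,1)$, let
$$\mathcal E=\mathbb E_\theta\big[(\mathbb P_\theta(\text{reject}\mid\mathcal C)-\alpha)_+\big].$$
The overall type-I error is at most $\alpha+\mathcal E$.

## 3 Low-dimensional Embeddings

### 3.1 Ridge and Carry-Forward Embeddings

For a fixed $\lambda>0$, the *ridge embedding* used by PSIMF has blocks
$$X^{(j)}=\hat K_j^{-1}\,\frac1r\sum_k\phi(t_{jk})W_{jk},\qquad \hat K_j=\frac1r\Big(\sum_k\phi(t_{jk})\phi(t_{jk})^\top+\lambda I_q\Big).$$

The *carry-forward embedding* is $X=\beta(\widehat W)$. Here $\widehat W_j(t)$ is the latest measurement of feature $j$ up to time $t$, or the first measurement if there has been none.

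Both embeddings are Gaussian given the times. The next lemma shows that their distance from Gaussianity is at most quadratic in the fluctuation of the conditional parameters.

**Lemma 1.** *Suppose $X\mid(M,V)\sim\mathcal N(M,V)$ and $\Gamma=\mathrm{Cov}(X)\succeq cI_d$. Then*
$$H\big(\mathrm{Law}(X),\mathcal N(\mathbb EX,\Gamma)\big)\le C\big(\|M-\mathbb EM\|_4+\|V-\mathbb EV\|_4\big)^2 .$$

*Proof.* See Appendix B.1.

### 3.2 Rejection-Sampling Embedding

Suppose we have i.i.d. inputs $U_1,U_2,\ldots\in[-1,1]$ with unknown mean $a$. Repeat the following round until a value is accepted.

1. Draw $y$ from the density proportional to $e^{-y^2/2+|y|}$, and draw $N\sim\mathrm{Poisson}(2|y|)$.
2. Take $N$ unused inputs and accept $y$ with probability $\prod_k(1+\mathrm{sgn}(y)U_k)/2$.

**Lemma 2.** *The accepted value has law $\mathcal N(a,1)$. The total number $N^*$ of inputs used satisfies $\mathbb Ee^{s_0N^*}\le9$ for an absolute constant $s_0>0$.*

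*Proof.* See Appendix B.2.

Take each feature's visits in random order and divide them into $q$ groups of size $\lfloor r/q\rfloor$. Let $J=\lfloor c_0r\rfloor$, and let $c_0,\tau>0$ be small constants. For coordinate $(j,l)$, use the visits in group $l$ to form the inputs
$$\frac{\tilde\phi_l(t_{jk})W_{jk}}{\tau\sqrt J},\quad\text{clipped to }[-1,1].$$
Run the sampler $J$ times and return $\tau\sqrt J$ times the average output. If any group runs out of inputs, return $X=0$. We call this the *rejection-sampling embedding*.

## 4 Theoretical Guarantees and Lower Bounds

We first determine how close to Gaussian one embedded subject can be.

**Theorem 4.1 (Distance from Gaussianity).** *In the setting of Section 2.1, let $r\ge r_0$. The three embeddings of Section 3 are $\eta$-accurate, and the following hold.*

*(a) The ridge embedding has $\sup_\theta\rho(T)\ge c/r$ and $\mathcal D\le C/r$.*

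*(b) Every $\eta$-accurate linear embedding has $\sup_\theta\rho(T)\ge c/r^3$. The carry-forward embedding has $\mathcal D\le C/r^3$.*

*(c) Every $\eta$-accurate embedding has $\sup_\theta\rho(T)\ge e^{-Cr}$. The rejection-sampling embedding has $\mathcal D\le e^{-cr}$.*

*Proof.* See Appendix A.1.

We explain the lower bound in (c). With probability $2^{-r}$, all visits miss half of the interval, and the output ignores any signal there. This alone gives no contradiction. The signal has bounded mean and variance, so the embedding might compensate on other visit patterns. It is also free to imitate whichever Gaussian law suits each model. The following lemma rules out both possibilities.

**Lemma 3 (Rigidity).** *There are absolute constants $\eta_1,c,C>0$ with the following property. Let $(Q_x)_{x\in\mathbb R}$ be a Markov kernel on $\mathbb R$, let $\xi\sim\mathcal N(a,v)$, and let $T\mid\xi\sim Q_\xi$. Put $\mathcal B=[-1,1]\times[1,3]$. Suppose that*

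*(i) $\mathbb E|T-\xi|\le\eta_1$ for all $(a,v)\in\mathcal B$;*

*(ii) $Q_x\ge\delta Q^*$ for all $x$, where $\delta>0$ and $Q^*$ is a probability measure.*

*Then $\sup_{(a,v)\in\mathcal B}\rho(T)\ge c\,\delta^{C}$.*

*Proof.* See Appendix B.3.

Next, we turn these distances into thresholds for the test.

**Theorem 4.2 (Sampling thresholds).** *In the setting of Section 2.1, let $r\ge r_0$ and use an $\eta$-accurate embedding.*

*(I) Consider any clustering rule and test that depend on the records only through $X_1,\dots,X_n$. Suppose the test has selective level $\alpha$ when these vectors are i.i.d. $\mathcal N(\mathbb EX,\Gamma)$. Then, for every $n$ and $\theta\in\Theta_L$,*
$$\mathcal E\le\sqrt n\,\mathcal D\le\begin{cases}C\sqrt n/r&\text{for ridge},\\ C\sqrt n/r^3&\text{for carry-forward},\\ \sqrt n\,e^{-cr}&\text{for rejection sampling}.\end{cases}$$

*(II) Let $n\to\infty$, and suppose one of the following holds:*

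- *the embedding is ridge and $r=o(n^{1/2})$;*
- *the embedding is linear and $r=o(n^{1/6})$;*
- *the embedding is arbitrary and $r\le c\log n$.*

*Then there are null models $\theta_n\in\Theta_L$ and deterministic clustering rules for which $p\to0$ in probability, under both population and sample whitening.*

*Proof.* See Appendix A.2.

Part (I) applies to (2) with population whitening, so the thresholds are sharp for that test. It also applies to the tests of Chen and Gao (2026). For deterministic clustering and $n\ge d+2$, those tests have selective level $\alpha$ for i.i.d. Gaussian vectors with unknown mean and unknown positive definite covariance.

For (2) with sample whitening, the proof shows that the rejection probability is within $\sqrt n\,\mathcal D$ of its value for Gaussian vectors. We do not claim that this value is at most $\alpha$.

## 5 Two Explicit Clustering Rules

The rules in Theorem 4.2(II) are tailored to the embedding. For ridge scores, simple fixed rules already fail in one fixed model.

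**Theorem 5.1.** *Let $m=q=1$, $\phi\equiv1$, $\sigma_1=1$, and $Z(t)=2\xi t$ with $\xi\sim\mathcal N(0,1)$. Use the ridge embedding and either whitening, and let $n,r\to\infty$.*

*(a) Let $\mathcal C_1=\{i:Y_i+N_i>2\}$, where the $N_i$ are independent standard normal variables. If $r=o(\sqrt n)$, then $p\to0$ in probability.*

*(b) Use single linkage with two clusters. If $r=o(\log n)$, then $\mathbb P(p\le\alpha)\to\alpha^{1/4}$ for every $\alpha\in(0,1)$.*

*Proof.* See Appendix A.3.

## 6 Discussions

Consistency of the scores does not make a Gaussian selective test valid. For linear embeddings, what matters is how much the law of the scores fluctuates with the visit times. Weighting visits by their spacings reduces this fluctuation and lowers the requirement from $n^{1/2}$ to $n^{1/6}$ visits. No other accurate linear embedding does better, and no accurate subject-level embedding gets below order $\log n$.

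The thresholds are worst-case over clustering rules, and a particular algorithm may need far fewer visits. They therefore do not conflict with the good calibration in the simulations of Zhu, Gai and Zhang. The lower bounds do not cover embeddings that pool subjects, or tests that model the visit times directly. Growing $q$ and nonuniform visit times are not treated here.

## Appendix A: Proof of Main Theorems

### A.1 Proof of Theorem 4.1

**Ridge: upper bound.** By Hoeffding's inequality, $\|\hat K_j^{-1}\|\le C$ outside an event of probability $Ce^{-cr}$. Also $\|\hat K_j^{-1}\|\le Cr/\lambda$ always. Hence $\hat K_j^{-1}$ is bounded in every $L^p$, and $\|\hat K_j^{-1}-K^{-1}\|_p=O(r^{-1/2})$.

Given $Z$, the vectors $\phi(t_{jk})W_{jk}$ are i.i.d. with mean $\int\phi Z_j$. Their unconditional moments are bounded. Thus $\|X-\beta(Z)\|_4=O(r^{-1/2})$, which gives accuracy.

Given the times, $X\sim\mathcal N(M,V)$, with blocks $M_j=\hat K_j^{-1}\bar\mu_j$ and $V_{jj'}=\hat K_j^{-1}\bar R_{jj'}\hat K_{j'}^{-1}$. Here
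$$\bar\mu_j=\frac1r\sum_k\phi(t_{jk})\mu_j(t_{jk}),$$
$$\bar R_{jj'}=\frac1{r^2}\sum_{k,k'}\phi(t_{jk})\phi(t_{j'k'})^\top\big[R_{jj'}(t_{jk},t_{j'k'})+\sigma_j^2\mathbf 1_{(j,k)=(j',k')}\big].$$
Changing one time changes these averages by $O(1/r)$. Their means are within $O(1/r)$ of $\int\phi\mu_j$ and $K\Lambda_{jj'}K$, respectively. The bounded-differences inequality gives $\|M-\beta(\mu)\|_4+\|V-\Lambda\|_4=O(r^{-1/2})$. Lemma 1 yields $\mathcal D\le C/r$.

**Carry-forward: upper bound.** Let $I_{jk}$ be the interval on which $\widehat W_j$ uses visit $k$, and put $w_{jk}=\int_{I_{jk}}\tilde\phi$. The conditional mean and covariance have blocks
$$M_j=\sum_kw_{jk}\mu_j(t_{jk}),\qquad V_{jj'}=\sum_{k,k'}w_{jk}w_{j'k'}^\top R_{jj'}(t_{jk},t_{j'k'})+\mathbf 1_{j=j'}\sigma_j^2\sum_kw_{jk}w_{jk}^\top .$$
We have $\mathbb E(Z_j(t)-Z_j(t'))^2\le C|t-t'|$. Hence, given the times, $X-\beta(Z)$ is Gaussian with second moment at most $C\max|I_{jk}|$. This proves accuracy for large $r$.

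Now delete visit $(j,k)$. Its weight moves to one adjacent visit $(j,k')$. Let $G=|I_{jk}\cup I_{jk'}|$. Both weights have norm at most $CG$, and the two times differ by at most $G$. Since $\sum\|w_{jk}\|\le C$ and $\mu,R$ are Lipschitz, $(M,V)$ changes by at most $CG^2$.

The length $G$ is a sum of at most three uniform spacings. They are chosen by the rank of $t_{jk}$, which is independent of the spacings, so $\|G^2\|_4\le Cr^{-2}$. The value of $(M,V)$ after deletion does not depend on $t_{jk}$. Each of the $mr$ increments of the Doob martingale of $(M,V)$ therefore has $L^4$ norm at most $Cr^{-2}$. The Burkholder and Minkowski inequalities give
$$\|M-\mathbb EM\|_4+\|V-\mathbb EV\|_4\le C(r\cdot r^{-4})^{1/2}.$$
Lemma 1 yields $\mathcal D\le Cr^{-3}$.

**Rejection sampling: upper bound.** Let $X^*$ be the output when each group is extended to infinitely many visits. Given $Z$, the groups are independent and the inputs within each group are i.i.d. Lemma 2 gives
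$$X^*=\beta(Z)+e(Z)+\tau N_d,$$
where $N_d\sim\mathcal N(0,I_d)$ is independent of $Z$ and $e(Z)$ is the clipping bias. The variables $\tilde\phi_l(t_{jk})W_{jk}$ are uniformly sub-Gaussian. Jensen's inequality therefore gives $\|e(Z)\|_8\le Ce^{-c\tau^2J}$.

A group runs out with probability at most $9^Je^{-s_0\lfloor r/q\rfloor}$. This is at most $e^{-cr}$ when $c_0$ is small. Consequently, $X$ differs from the Gaussian vector $\beta(Z)+\tau N_d$ by at most $Ce^{-cr}$ in $L^4$. Their laws differ in total variation by at most
$$\mathbb P(X\ne X^*)+\mathbb E\|e(Z)\|/\tau\le Ce^{-cr}.$$
Taking $\tau=\eta/(2\|N_d\|_4)$ gives accuracy. The first two moments of the two vectors agree up to $Ce^{-cr}$, so $\mathcal D\le e^{-cr}$ after decreasing $c$.

**Models for the lower bounds.** Let $f_1,\dots,f_d$ be the basis functions placed in their respective features, so that $\beta(f_l)$ is the $l$th unit vector. For a function $\psi$ placed in the first feature, let $\theta(\psi,a,v)$ be the model
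$$Z=\xi\psi+\sum_{l\ge2}\xi_lf_l,\qquad \xi\sim\mathcal N(a,v),\quad \xi_l\sim\mathcal N(0,1),\quad\sigma_j=1,$$
with independent coefficients.

Below, $(a,v)\in\mathcal B$ and $\beta_1(\psi)\in[1/2,2]$. Both $\psi$ and its Lipschitz constant are bounded in terms of $\phi$. Then $\Lambda$ is bounded and $\det\Lambda\ge1/4$, so the model belongs to $\Theta_L$ for large $L$. Accuracy gives
$$\|T-\xi\beta_1(\psi)\|_4\le\eta.\tag{3}$$

We also use the following bound. If $T\mid V\sim\mathcal N(0,V)$ and $\mathbb EV\le C$, then
$$\rho(T)\ge c\,\mathrm{Var}(e^{-V/2}).\tag{4}$$
To see this, note that every Gaussian characteristic function satisfies $F(2)=F(1)^3F(-1)$. Writing $D=e^{-V/2}$, we obtain
$$C\rho(T)\ge\mathbb ED^4-(\mathbb ED)^4\ge(\mathbb ED^2)^2-(\mathbb ED)^4\ge e^{-\mathbb EV}\,\mathrm{Var}(D).$$

**Ridge: lower bound.** Choose a nonzero Lipschitz function $\chi$ that is orthogonal to $\phi_1,\dots,\phi_q$ and supported in an interval where $\tilde\phi_1\ne0$. Use the model $\theta(\phi_1+\chi,0,1)$.

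The ridge coefficient vector of $\phi_l$ is $e_l-\lambda\hat K_1^{-1}e_l/r$. Measurement noise contributes at most $\|\hat K_1^{-1}\|/r$ to the conditional variance of $T$. That variance is therefore
$$V=1+\frac2r\sum_k\tilde\phi_1(t_{1k})\chi(t_{1k})+O(1/r)\quad\text{in every }L^p .$$
The summands are bounded, centered and nondegenerate. Hence $\mathrm{Var}(e^{-V/2})\ge c/r$, and (4) applies.

**Linear embeddings: lower bound.** Let $J=4r$, and let $h_0,\dots,h_J$ be the piecewise linear hat functions at the nodes $j/J$. They sum to one. For $z\in\{-1,1\}^{J+1}$, put
$$\psi_z=\phi_1\Big(1+J^{-1}\sum_jz_jh_j\Big).$$
These functions are uniformly Lipschitz, and $\beta_1(\psi_z)=1+O(1/r)$.

Let $\omega$ denote the times and the seed, and let $w_k$ be the weight of $W_{1k}$ in $T$. Under $\theta(\psi_z,0,1)$, we have $T\mid\omega\sim\mathcal N(0,S_z^2+N)$. Here $N=N(\omega)\ge0$ does not depend on $z$, and
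$$S_z=S+\sum_jz_ja_j,\qquad S=\sum_kw_k\phi_1(t_{1k}),\qquad a_j=\frac1J\sum_kw_k(\phi_1h_j)(t_{1k}).$$
In particular, $\sum_ja_j=S/J$.

Take $z$ uniformly at random. By (3), $\mathbb E_\omega[\mathbb E_z(S_z-1)^2+N]\le2\eta^2$ for large $r$. Thus the event
$$\mathcal G=\{\omega:\mathbb E_z(S_z-1)^2+N\le4\eta^2\}$$
has probability at least $1/2$. On this event, $S\ge1/2$.

Put $F(x)=e^{-(x^2+N)/2}$ and $\gamma_j(\omega)=\mathbb E_z[z_jF(S_z)]$. Let $U\sim\mathcal U[-1,1]$ be independent of $z$. Then
$$\gamma_j=a_j\,\mathbb E_{z,U}F'(S_z-z_ja_j+Ua_j).$$
On $\mathcal G$, the argument of $F'$ is within $2\eta$ of $1$ in $L^2$. Also $|F''|\le1$ and $F'(1)\le-1/2$. Hence $|\gamma_j|\ge|a_j|/4$ for small $\eta$, and Cauchy–Schwarz gives
$$\sum_j\gamma_j^2\ge\frac{(\sum_ja_j)^2}{16(J+1)}\ge\frac1{64J^2(J+1)}\quad\text{on }\mathcal G .$$

The coefficient $\gamma_j$ vanishes unless a visit of the first feature falls in the support of $h_j$. This has probability at most $2r/J=1/2$. By Cauchy–Schwarz again, $\mathrm{Var}_\omega\gamma_j\ge\frac12\mathbb E_\omega\gamma_j^2$.

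Finally, apply Bessel's inequality to $z\mapsto F(S_z)-\mathbb E_\omega F(S_z)$ and average over $\omega$:
$$\mathbb E_z\mathrm{Var}_\omega F(S_z)\ge\sum_j\mathrm{Var}_\omega\gamma_j\ge cr^{-3}.$$
By (4), some $z$ has $\rho(T)\ge cr^{-3}$.

**Arbitrary embeddings: lower bound.** The function $\tilde\phi_1$ is not identically zero on at least one half of $[0,1]$. Choose a Lipschitz $\psi$ supported in that half, with $\beta_1(\psi)=1$. Under $\theta(\psi,a,v)$, let $Q_x$ be the law of $T$ given $\xi=x$. This kernel does not depend on $(a,v)$.

With probability $2^{-r}$, all times $t_{1k}$ fall in the other half, and the record does not depend on $x$. Thus condition (ii) of Lemma 3 holds with $\delta=2^{-r}$. Condition (i) follows from (3). Lemma 3 gives $\sup_\theta\rho(T)\ge e^{-Cr}$. ∎

### A.2 Proof of Theorem 4.2

**Proof of (I).** Let $\mathcal A$ be the set of partitions for which $\mathbb P_\theta(\text{reject}\mid\mathcal C)>\alpha$. The variable $\mathbf 1_{\mathcal C\in\mathcal A}(\mathbf 1_{\text{reject}}-\alpha)$ takes values in an interval of length one. Its mean is $\mathcal E$ under $\theta$, and it is nonpositive under the Gaussian law. Thus $\mathcal E$ is at most the total variation distance between the two product laws, which is at most $\sqrt n\,\mathcal D$.

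**Proof of (II).** We use two lemmas, proved in Appendices B.4 and B.5. In both, the $X_i$ are i.i.d. and satisfy (1), and their law may change with $n$.

**Lemma 4.** *Let $\pi=\pi_n:\mathbb R\to(0,1)$, with $\pi$ and $\pi'$ both $C$-Lipschitz. Suppose that $s_1=\pi'/\pi$ and $s_0=-\pi'/(1-\pi)$ are $(1/\mathrm{Var}\,T)$-Lipschitz and bounded by $C$ at zero. Put $\ell=\Gamma^{1/2}e_1$, and assign the subjects independently to $\mathcal C_1$ with probabilities $\pi(\ell^\top Y_i)$. If*
$$\sqrt n\,\big(|\mathrm{Cov}(T,\pi(T))|-\mathrm{Var}(T)\,|\mathbb E\pi'(T)|\big)\to\infty,\tag{5}$$
*then $p\to0$ in probability under both whitenings.*

**Lemma 5.** *If $\sqrt n\,\rho(T)\to\infty$, there are deterministic clustering rules for which $p\to0$ in probability under both whitenings.*

In each of the three cases, Theorem 4.1 supplies models $\theta_n$ with $\sqrt n\,\rho(T)\to\infty$. Lemma 5 completes the proof. ∎

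### A.3 Proof of Theorem 5.1

Whitening removes constant factors, so we may take $X$ to be the average measurement. Then $X\mid V\sim\mathcal N(0,V)$ with $V=4\bar t^{\,2}+1/r$, where $\bar t$ is the average visit time. Under either whitening, $\hat\Gamma\to1$ in probability.

**Proof of (a).** The rule is that of Lemma 4 with $\pi(x)=\Phi(x/\sqrt\Gamma-2)$. The regularity conditions hold because $|(\log\Phi)''|\le1$.

Put $\tilde V=V/\Gamma$ and $g(v)=\varphi_{1+v}(2)$. By Gaussian integration by parts given $V$, the bracket in (5) equals
$$\sqrt\Gamma\,\mathrm{Cov}(\tilde V,g(\tilde V)).$$
Now $(\log g)'(1)=1/4$, $\mathrm{Var}\,\tilde V\sim4/(3r)$ and $\mathbb E|\tilde V-1|^3=O(r^{-3/2})$. Taylor's formula shows that the covariance is at least $c/r$, so Lemma 4 applies.

**Proof of (b).** Let $h$ be the hazard function of $X$. Then
$$\frac1{h(x)}=\mathbb E\Big[\frac{\Phi(-x/\sqrt V)}{\varphi_V(x)}\,\Big|\,X=x\Big].$$
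Mills' inequalities and $V\le4+1/r$ give $h(x)\ge c(1+x)$ for $x\ge0$.

For each fixed $\gamma\in(0,1)$, we have $\mathbb P(V\ge4-\gamma)\ge e^{-C_\gamma r}=n^{-o(1)}$. Uniformly for $x\ge\sqrt{\log n}$, it follows that
$$\mathbb P(V\le4-2\gamma\mid X=x)\le n^{o(1)}\,\frac{\varphi_{4-2\gamma}(x)}{\varphi_{4-\gamma}(x)}\to0 .$$
On this range, $h(x)\sim x/4$ and $-\log\mathbb P(X>x)\sim x^2/8$ uniformly.

Order the sample as $X_{[1]}>X_{[2]}>\cdots$, and put $x_n=\sqrt{8\log n}$. In probability, $X_{[k]}/x_n\to1$ for each fixed $k$. Also $X_{[\lceil\sqrt n\rceil+1]}>\sqrt{\log n}$ with probability tending to one. Rényi's representation of exponential order statistics gives
$$\int_{X_{[k+1]}}^{X_{[k]}}h(x)\,dx=E_k/k,$$
with independent standard exponential variables $E_k$.

Consider the rescaled gaps $x_n(X_{[k]}-X_{[k+1]})/4$.

- For fixed $k$, the rescaled gap is $(1+o_P(1))E_k/k$.
- With probability tending to one, it is at most $CE_k/k$ for all $k\le\sqrt n$.
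- The remaining rescaled gaps in $[0,\infty)$ are uniformly $O_P(x_n\log n/\sqrt n)$.

The negative half-line is symmetric, and the gap containing zero is $O_P(1/n)$. The upper and lower extremes are asymptotically independent, and $\sup_{k>k_0}E_k/k\to0$ almost surely as $k_0\to\infty$.

Let $G_1>G_2$ be the two largest gaps. Single linkage cuts at $G_1$; let $\hat k$ be the size of the smaller cluster. By the preceding bounds, $(x_nG_1/4,x_nG_2/4,\hat k)$ converges in law to the top two values, and the index of the top value, in two independent copies of $(E_k/k)_{k\ge1}$. Given which entry is largest and the values of all the others, its excess over their maximum is exponential with rate equal to its index. Hence
$$\hat k\,x_n(G_1-G_2)/4\Rightarrow E_1 .$$

Along the ray $Y(x)$, the two clusters are translated rigidly. The partition is retained exactly while the gap between them exceeds every gap within them. So $p=\Phi(-b)/\Phi(-b_0)$, where
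$$b=(1+o_P(1))\sqrt{\hat k}\,x_n,\qquad b-b_0=(1+o_P(1))\sqrt{\hat k}\,(G_1-G_2).$$
Thus $-\log p=(1+o_P(1))\,b(b-b_0)\Rightarrow4E_1$, which proves (b). ∎

## Appendix B: Proof of Auxiliary Lemmas

### B.1 Proof of Lemma 1

After an affine change of variables, assume $\mathbb EX=0$ and $\Gamma=I_d$. Let $\delta=\|M\|_4+\|V-\mathbb EV\|_4$, which we may assume is at most one. Put $\vartheta=(M,V-I_d)$. Since $\mathbb EV=I_d-\mathrm{Cov}(M)$, we have $\|\mathbb E\vartheta\|\le C\delta^2$ and $\|\vartheta\|_4\le C\delta$.

Replace $\vartheta$ by $\vartheta'=\vartheta\mathbf 1_{\|\vartheta\|\le1/4}$. This changes the law of $X$ by at most $C\delta^4$ in total variation, hence by at most $C\delta^2$ in Hellinger distance. We still have $\|\mathbb E\vartheta'\|\le C\delta^2$.

On $\|\vartheta\|\le1/4$, the likelihood ratio $\mathcal L_\vartheta=d\mathcal N(M,V)/d\mathcal N(0,I_d)$ has first and second derivatives in $\vartheta$ that are bounded in $L^2(\mathcal N(0,I_d))$. Taylor's formula gives
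$$\|\mathbb E\mathcal L_{\vartheta'}-1\|_{L^2}\le C\|\mathbb E\vartheta'\|+C\,\mathbb E\|\vartheta'\|^2\le C\delta^2.$$
The inequality $H^2\le\chi^2$ finishes the proof. ∎

### B.2 Proof of Lemma 2

By the Poisson generating function, a proposal $y$ is accepted with probability $e^{ay-|y|}$. The accepted value therefore has density proportional to $e^{-y^2/2+ay}$. Each round succeeds with probability at least $1/(2\sqrt e)>1/4$.

The cost $N$ of one round has a fixed law with finite exponential moments. Choose $s_0>0$ with $\mathbb Ee^{s_0N}\le9/8$. Then $\mathbb E[e^{s_0N};\text{reject}]\le3/4+1/8$. Summing over the number of rounds gives $\mathbb Ee^{s_0N^*}\le(9/8)/(1/8)=9$. ∎

### B.3 Proof of Lemma 3

All constants in this proof are absolute. Let $P_{a,v}$ be the law of $T$. By (i), $d_{BL}(P_{a,v},\mathcal N(a,v))\le\eta_1$ on $\mathcal B$. Fix any $\varepsilon$ with $\sup_{\mathcal B}\rho(T)<\varepsilon\le2\eta_1$. It suffices to prove $\varepsilon\ge c\delta^C$.

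Call a smooth function on $\mathcal B$ *tame* if it and each of its derivatives are bounded by constants depending only on the order. Write $F\approx G$ if $\sup_{\mathcal B}|F-G|\le C\varepsilon^c$. Along either coordinate,
$$\|F'\|_\infty\le2\|F\|_\infty/h+h\|F''\|_\infty,\qquad 0<h\le1.\tag{6}$$
Optimizing over $h$ shows that a relation $\approx$ between tame functions may be differentiated, at the cost of decreasing $c$. We do this finitely many times.

For $|g|\le1$, the function
$$(a,v)\mapsto P_{a,v}g=\int\varphi_v(x-a)\,Q_xg\,dx$$
is tame and solves the heat equation $\partial_v=\frac12\partial_a^2$.

**Step 1: smooth Gaussian parameters.** For $j=1,2$, put $F_j=\mathbb Ee^{ijT}$. By (i), $|F_j-e^{ija-j^2v/2}|\le2\eta_1$. For small $\eta_1$, $F_j$ therefore has a tame logarithm $f_j$ within $C\eta_1$ of $ija-j^2v/2$.

Define real tame functions $M,V$ by $f_1=iM-V/2$. Then $|M-a|+|V-v|\le C\eta_1$. By (6), $|M_a-1|\le C\sqrt{\eta_1}$.

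At each point of $\mathcal B$, choose a law $\mathcal N(M',V')$ within $\varepsilon$ of $P_{a,v}$. It is within $3\eta_1$ of $\mathcal N(a,v)$. Weak convergence of Gaussian laws forces convergence of their parameters, so $(M',V')$ is uniformly close to $(a,v)$ when $\eta_1$ is small. We may then take logarithms on the same branch and obtain
$$|f_j-(ijM'-j^2V'/2)|\le C\varepsilon,\qquad j=1,2.$$
Consequently,
$$d_{BL}(P_{a,v},\mathcal N(M,V))\le C\varepsilon,\qquad f_2\approx2iM-2V.\tag{7}$$

**Step 2: the parameters are nearly affine.** The heat equation for $F_j$ gives $\partial_vf_j=\frac12[\partial_a^2f_j+(\partial_af_j)^2]$. Substitute $f_j\approx ijM-j^2V/2$ and separate real and imaginary parts. For $j=1,2$,
$$V_v-\tfrac12V_{aa}-M_a^2+\tfrac{j^2}4V_a^2\approx0,\qquad M_v-\tfrac12M_{aa}+\tfrac{j^2}2M_aV_a\approx0 .$$
Subtracting the two versions of the first relation gives $V_a\approx0$. It follows that $V_{aa}\approx0$, $V_{av}\approx0$ and $V_v\approx M_a^2$.

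Differentiating the last relation in $a$ gives $M_aM_{aa}\approx0$. Since $M_a\ge1/2$, we get $M_{aa}\approx0$. The second relation then gives $M_v\approx0$.

Let $M_0,V_0,\kappa$ be the values of $M,V,M_a$ at $(0,2)$. We have shown that
$$M\approx M_0+\kappa a,\qquad V\approx V_0+\kappa^2(v-2).\tag{8}$$

**Step 3: continuation to large means.** Put $g(y)=\Phi(y-M_0)$ and $s=(1+V_0)/\kappa^2-2$. Then $s=1+O(\sqrt{\eta_1})$, so $s\in(0,2]$. For all real $a$, define
$$E(a,v)=P_{a,v}g-\Phi\Big(\frac a{\sqrt{v+s}}\Big)=\int\varphi_v(x-a)e(x)\,dx,$$
where $e(x)=Q_xg-\Phi(x/\sqrt s)\in[-1,1]$. By (7) and (8), $E\approx0$. Hence
$$D(v):=\partial_aE(0,v)=\int\frac xv\,\varphi_v(x)e(x)\,dx$$
has modulus at most $C\varepsilon^c$ on $[1,3]$. The integral is also holomorphic and bounded by $C$ on the complex disc $|v-2|<3/2$.

We use the two-constants theorem (Ransford, 1995) in the following form. If a holomorphic function is bounded by $1$ on this disc and by $\gamma\le1$ on $[1,3]$, then it is bounded by $\gamma^{c}$ on $|v-2|\le1$. Cauchy's estimates then give $|D^{(k)}(2)|\le C\varepsilon^ck!$ for every $k$.

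The function $E(\cdot,2)$ is entire, and the heat equation gives $\partial_a^{2k+1}E(0,2)=2^kD^{(k)}(2)$. For $a\ge0$, therefore,
$$|E(a,2)-E(-a,2)|\le C\varepsilon^c\sum_{k\ge0}\frac{2^kk!\,a^{2k+1}}{(2k+1)!}\le C\varepsilon^ce^{3a^2}.\tag{9}$$

**Step 4: the common component.** By (ii), both $P_{a,2}$ and $P_{-a,2}$ dominate $\delta Q^*$. Since $0\le g\le1$,
$$P_{a,2}g-P_{-a,2}g\le1-\delta.$$
On the other hand,
$$\Phi\Big(\frac a{\sqrt{2+s}}\Big)-\Phi\Big(\frac{-a}{\sqrt{2+s}}\Big)\ge1-e^{-a^2/8}.$$
Together with (9), these give $\delta\le e^{-a^2/8}+C\varepsilon^ce^{3a^2}$. Choose $a$ with $e^{-a^2/8}=\delta/2$. Then $C\varepsilon^c\ge(\delta/2)^{25}$, as required. ∎

### B.4 Proof of Lemma 4

Let $B_i=\mathbf 1_{i\in\mathcal C_1}$ and $\hat T_i=\ell^\top Y_i$. By (1), $\hat\Gamma^{-1/2}=\Gamma^{-1/2}+O_P(n^{-1/2})$. Thus $|\hat T_i-T_i|\le O_P(n^{-1/2})\|X_i\|$, uniformly in $i$.

Given the data, the $B_i$ are independent. The variable $s_{B_i}(\hat T_i)$ has conditional mean zero, and $B_is_{B_i}(\hat T_i)$ has conditional mean $\pi'(\hat T_i)$. Chebyshev's inequality and the Lipschitz conditions give
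$$\hat A:=\frac1n\sum_i(B_i-\bar B)\hat T_i=\mathrm{Cov}(T,\pi(T))+O_P(n^{-1/2}),$$
$$\hat S:=\frac1n\sum_i(B_i-\bar B)s_{B_i}(\hat T_i)=\mathbb E\pi'(T)+O_P(n^{-1/2}).$$
By (5), $\hat A\ne0$ with probability tending to one. Both clusters are then nonempty, and
$$\nu_i=\frac\gamma n(B_i-\bar B),\qquad \gamma=\sqrt{\frac n{\bar B(1-\bar B)}}\ge2\sqrt n.$$
In particular, $b\ge\gamma|\hat A|/\|\ell\|$.

Put $h(x)=-x^2/2+\log\Pi(\mathcal C\mid Y(x))$. Since $\|\ell\|^2=\mathrm{Var}\,T$, condition (5) gives $b\to\infty$ and
$$-h'(b)=b-\gamma\hat S\,\ell^\top u\ge\frac\gamma{\|\ell\|}\big(|\hat A|-\mathrm{Var}(T)|\hat S|\big)\to\infty$$
in probability.

The derivative of $\log\Pi(\mathcal C\mid Y(x))$ has Lipschitz constant at most $\sum_i\nu_i^2(\ell^\top u)^2/\mathrm{Var}\,T\le1$. Thus $h'$ is nonincreasing and 2-Lipschitz. For all $x\ge b-1$,
$$(\log k)'(x)\le\frac{d-1}{b-1}+h'(b)+2=:-D_n,$$
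and $D_n\to\infty$ in probability. When $b>1$ and $D_n>0$, we have $\int_b^\infty k\le k(b)/D_n$ and $\int_{b-1}^bk\ge k(b)$. Hence $p\le1/D_n$. ∎

One may also place subject 1 in $\mathcal C_1$ outright. This changes the averages by $O_P(1/n)$ and makes the labels a function of the partition. Theorem 4.2(II) therefore also holds when one conditions on the unlabelled partition.

### B.5 Proof of Lemma 5

**A randomized rule.** Let $f_0=\arctan$. By (1), $\mathbb Ef_0'(T)$ lies in $[c,C]$. So does
$$\mathrm{Cov}(T,f_0(T))=\tfrac12\mathbb E\big[(T-T')(f_0(T)-f_0(T'))\big],$$
where $T'$ is an independent copy of $T$. Let $s^2=\mathrm{Cov}(T,f_0(T))/\mathbb Ef_0'(T)$ and $G=\mathcal N(\mathbb ET,s^2)$. Choose a 1-Lipschitz $g$ with $|\mathbb Eg(T)-Gg|\ge\rho(T)/2$.

The Stein equation
$$s^2f'(x)-(x-\mathbb ET)f(x)=g(x)-Gg$$
has a solution for which $f$, $f'$ and the Lipschitz constant of $f'$ are bounded by $C$ (Chen, Goldstein and Shao, 2011, Lemma 2.4, after rescaling). Put
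$$f_1=f-\frac{\mathbb Ef'(T)}{\mathbb Ef_0'(T)}f_0 .$$
Then $\mathbb Ef_1'(T)=0$, and
$$|\mathrm{Cov}(T,f_1(T))|=|\mathrm{Cov}(T,f(T))-s^2\mathbb Ef'(T)|\ge\rho(T)/2.$$
For a small constant $c$, Lemma 4 applies to $\pi=\frac12+cf_1$. Hence $\mathbb Ep\to0$ under both whitenings.

**Removing the randomization.** This step is in the spirit of Dvoretzky, Wald and Wolfowitz (1951). Fix $n$. Divide $[0,1)$ into consecutive intervals $I_{\mathcal C}(y)$ of lengths $\Pi(\mathcal C\mid y)$. Their endpoints are continuous in $y$. For $N\in\mathbb N$ and $\omega\in[0,1)$, consider the deterministic rule that returns $\mathcal C$ when
$$(N\|y\|^2+\omega)\bmod1\ \in\ I_{\mathcal C}(y).$$
Let $p_{N,\omega}$ be its $p$-value.

Along each ray, $\|Y(x)\|^2=\|Y\|^2-b^2+x^2$. Substitute $x^2$ as the integration variable in (2) and average over periods of length $1/N$. For every fixed $(Y,\mathcal C,\omega)$, both integrals converge as $N\to\infty$ to those of the randomized rule.

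If $\omega$ is uniform, then $(Y,\mathcal C)$ has the same law as under the randomized rule. There are finitely many partitions, so dominated convergence gives
$$\int_0^1\mathbb Ep_{N,\omega}\,d\omega\to\mathbb Ep.$$
Sum this over the two whitenings. For each $n$, some fixed $(N,\omega)$ makes the sum at most $1/n$ larger than its value for the randomized rule, which tends to zero. ∎
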